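\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{ADMM with a Fixed Number of Inner Gradient Steps\\ for Weakly Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the sum of a convex function with an $L$-Lipschitz gradient and a possibly nonsmooth $\sigma$-weakly convex function. Mei, Ke, Lou and Ahn showed that ADMM converges subsequentially to a directional stationary point if its subproblems are solved exactly and its penalty satisfies $\rho>\max\{\sigma,\sqrt2L\}$. We replace the exact solution of the smooth subproblem by $K$ warm-started gradient steps, with no accuracy test. Their conclusion remains true for every $K\ge2$. It also holds whenever $\rho>(K+1)\sigma$, however large $L$ is. More precisely, for each $K$ we locate the penalty threshold to within $\sigma$. There is an explicit number $\rho_K$, within a factor of two of $\min\{K\sigma,\sqrt{\sigma L}\}$, such that the method converges for $\rho\ge\rho_K+\sigma$ and can cycle for every $\sigma<\rho<\rho_K$. With suitable diminishing inner step sizes, the condition $\rho>(K+1)\sigma$ suffices even when the convex term is not differentiable. The analysis uses a Lyapunov function evaluated at a running average of the iterates.
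\end{abstract}

\section{Introduction}

Many models in statistics and signal processing add a nonconvex regularizer to a convex loss. The usual choices, among them SCAD, MCP and logarithmic penalties, are weakly convex: their negative curvature is bounded by a number $\sigma$. This number scales with the regularization weight, and it is often much smaller than the Lipschitz constant $L$ of the gradient of the loss.

The alternating direction method of multipliers (ADMM) suits these models because it treats the two terms separately. Mei, Ke, Lou and Ahn \cite[Theorem~3]{MKLA} proved that, for a coercive objective and a penalty $\rho>\max\{\sigma,\sqrt2L\}$, a subsequence of the iterates converges to a directional stationary (d-stationary) point. Their theorem concerns exact subproblem solutions. The regularizer typically has a proximal map in closed form, but the subproblem for the loss needs an inner solver, and inexact updates are left open in \cite{MKLA}. In this paper, we analyze the simplest implementation, which takes $K$ gradient steps from the previous iterate and then moves on. One might expect this truncation to require a larger penalty. When $L/\sigma$ is large the opposite is true, and a small $K$ permits penalties at which exact ADMM cycles.

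The convergence theory of nonconvex ADMM is largely based on descent of the augmented Lagrangian \cite{HLR,LP,WYZ}, which calls for a penalty of order at least $L$. For exact solves, Themelis and Patrinos \cite{TP} obtained the condition $\rho>L$ for a convex loss and an arbitrary lower semicontinuous second term, and showed that it is tight for that class. Smaller penalties are known to work when the loss is strongly convex enough to make the sum convex. In that setting the quantity $\sqrt{\sigma L}$ appears in the analysis of Douglas--Rachford splitting by Bayram and Selesnick \cite{BS}, and $2\sigma$ appears in the analysis of a primal-dual method by M\"ollenhoff et al.\ \cite{MSMC}. We do not assume that the sum is convex.

Inexact versions of ADMM usually impose summable errors \cite{EB} or a relative error test \cite{BZZ}. For convex problems, Bredies and Sun \cite{BrS} allow any fixed number of suitable linear iterations on a quadratic subproblem, and Liu, Xu and Yin \cite{LXY} allow a fixed but sufficiently large number of iterations on a general one. For nonconvex problems with two nonsmooth terms, Lin et al.\ \cite{LYCM} recently treated exact and single-gradient-step updates. They cover linear maps and constraints, which we do not, and they require a subtransversality condition and a sufficiently large penalty. To our knowledge, the dependence of the penalty threshold on the number of inner steps has not been determined for weakly convex problems.

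Our contributions are the following. In the first two items the inner step size is $1/(\rho+L)$, and $\rho_K$ is the positive solution of
\begin{equation}\label{eq:rhoK}
\rho=\sigma\sum_{k=1}^{K}\Big(\frac{L}{L+\rho}\Big)^{k}.
\end{equation}
\begin{enumerate}
\item Under the assumptions of \cite{MKLA} on the objective, ADMM with $K$ inner steps has bounded iterates, square-summable stationarity residuals and only d-stationary cluster points if $\rho\ge\rho_K+\sigma$, and in particular if $\rho>(K+1)\sigma$. For $K\ge2$ the same holds on the whole range $\rho>\max\{\sigma,\sqrt2L\}$. Exact ADMM is the case $K=\infty$, so our result contains \cite[Theorem~3]{MKLA} (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item For every $K$ and every $\sigma<\rho<\rho_K$, there is a coercive problem in the plane on which the method cycles through nonstationary points (Theorem~\ref{thm:lower}).
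\item With diminishing inner step sizes and any fixed $\rho>(K+1)\sigma$, the loss can be an arbitrary finite convex function (Theorem~\ref{thm:nonsmooth}).
\item For comparison, the linearized ADMM of \cite{MKLA} has the exact threshold $\max\{\sigma,2L\}$ (Proposition~\ref{prop:ladmm}).
\end{enumerate}

Section~\ref{sec:form} states the problem and the algorithms. Section~\ref{sec:theory} contains the convergence analysis. Section~\ref{sec:examples} constructs the cycling examples, and Section~\ref{sec:concl} concludes.

\section{Formulation and algorithms}\label{sec:form}

The problem is
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\ \zeta(x)\triangleq f(x)+g(x),
\end{equation}
where $f:\R^n\to\R$ is convex and $g:\R^n\to\R$ is weakly convex. Norms are Euclidean.

\begin{definition}[weak convexity]
For $\sigma>0$, the function $g$ is $\sigma$-weakly convex if $g+\frac\sigma2\|\cdot\|^2$ is convex.
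\end{definition}

\subsection{ADMM with $K$ inner steps}

Splitting \eqref{eq:prob} by the constraint $x=z$ leads to the augmented Lagrangian
\[
\mathcal L(x,z;v)=f(z)+g(x)+\rho\ip{v}{x-z}+\frac\rho2\|x-z\|^2 .
\]
We always take $\rho>\sigma$, so that $\mathcal L$ is strongly convex in $x$. Algorithm~\ref{alg} minimizes $\mathcal L$ in $x$, takes $K$ gradient steps on $\mathcal L$ in $z$, and updates the multiplier. By $K=\infty$ we mean exact ADMM, in which $z^{t+1}=\argmin_z\mathcal L(x^{t+1},z;v^t)$.

\begin{algorithm}[ht]
\caption{ADMM with $K$ inner gradient steps}\label{alg}
\begin{algorithmic}[1]
\State Choose a penalty $\rho$, a step size $\alpha$, a budget $K$, and $z^0,v^0\in\R^n$
\For{$t=0,1,2,\dots$}
\State $x^{t+1}=\argmin_x\ g(x)+\frac\rho2\|x-z^t+v^t\|^2$
\State $y_0=z^t$
\For{$k=0,\dots,K-1$}
\State $y_{k+1}=y_k-\alpha\big(b_k+\rho(y_k-x^{t+1}-v^t)\big)$, where $b_k=\nabla f(y_k)$
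\EndFor
\State $z^{t+1}=y_K$
\State $v^{t+1}=v^t+x^{t+1}-z^{t+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

For $0<\alpha<1/\rho$ we use the dimensionless quantities
\begin{equation}\label{eq:par}
\begin{gathered}
q=1-\alpha\rho,\qquad \beta=\frac q{1-q},\qquad \kappa=\frac1{1-q^K},\qquad \eta=\kappa-1=\kappa q^K,\\
s=\sum_{k=1}^Kq^k=\frac\beta\kappa,\qquad m=\frac{q^K}{s}=\frac\eta\beta,\qquad \Theta=s+\frac1{2-m},
\end{gathered}
\end{equation}
with $q^\infty=0$. They satisfy $0\le m\le1/K$, $s\le\min\{K,\beta\}$ and $s+\frac12\le\Theta\le s+1$.

\subsection{Linearized ADMM}

The linearized ADMM (LADMM) of \cite{MKLA} has the same $x$- and $v$-updates and sets
\begin{equation}\label{eq:ladmm}
z^{t+1}=x^{t+1}+v^t-\nabla f(z^t)/\rho .
\end{equation}
This is Algorithm~\ref{alg} with $K=1$ and $\alpha=1/\rho$. The step is longer than the standard step $1/(\rho+L)$ for the subproblem, and we treat it separately in Section~\ref{sec:ladmm}.

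\section{Theoretical analysis}\label{sec:theory}

Section~\ref{sec:prelim} collects the facts that we use. Section~\ref{sec:admm} proves the main theorem, Section~\ref{sec:nonsmooth} removes the smoothness of $f$, and Section~\ref{sec:ladmm} deals with LADMM.

\subsection{Weak convexity, smoothness and stationarity}\label{sec:prelim}

For a $\sigma$-weakly convex $g$, let $\partial g(x)=\partial(g+\frac\sigma2\|\cdot\|^2)(x)-\sigma x$. By the corresponding facts for finite convex functions, $g$ is locally Lipschitz, and $\partial g$ is locally bounded, has a closed graph, and has nonempty compact convex values. Moreover,
\begin{equation}\label{eq:hypo}
\ip{p-p'}{x-x'}\ge-\sigma\|x-x'\|^2\qquad\text{for }p\in\partial g(x),\ p'\in\partial g(x'),
\end{equation}
and the directional derivative $\zeta'(x;\cdot)$ is the support function of $\partial\zeta(x)=\partial f(x)+\partial g(x)$.

\begin{definition}[d-stationarity]
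A point $x^*$ is d-stationary for \eqref{eq:prob} if $\zeta'(x^*;d)\ge0$ for all $d\in\R^n$, or equivalently if $0\in\partial\zeta(x^*)$.
\end{definition}

Smoothness enters through the classical fact that a smooth convex function is a Moreau envelope.

\begin{proposition}[see {\cite[Theorem~2.1]{BC}}]\label{prop:env}
If $f$ is convex with a $\beta$-Lipschitz gradient, then there is a proper closed convex $\phi:\R^n\to\R\cup\{+\infty\}$ such that, for all $z$,
\begin{equation}\label{eq:env}
f(z)=\min_w\Big\{\phi(w)+\frac\beta2\|z-w\|^2\Big\},\qquad \nabla f(z)\in\partial\phi\big(z-\nabla f(z)/\beta\big).
\end{equation}
\end{proposition}

Replacing $(f,g,\alpha,\rho)$ by $(f/\rho,g/\rho,\alpha\rho,1)$ changes neither the iterates nor the quantities \eqref{eq:par}, and it divides $\sigma$ and $L$ by $\rho$. \emph{All lemmas and proofs below therefore take $\rho=1$.} Then
\[
\alpha=1-q,\qquad \alpha\beta=q,\qquad \alpha(1+\beta)=1,\qquad \kappa\alpha\le1,
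\]
and $\alpha\le1/(1+L)$ means $\beta\ge L$. For $t\ge1$ define
\begin{equation}\label{eq:not}
\begin{gathered}
d^t=z^t-z^{t-1},\qquad r^t=x^t-z^t=v^t-v^{t-1},\\
p^t=-v^t-d^t,\qquad a^t=v^t-\eta d^t,\qquad w^t=z^t-v^t/\beta .
\end{gathered}
\end{equation}
Since $p^t=z^{t-1}-v^{t-1}-x^t$, the $x$-update is equivalent to $p^t\in\partial g(x^t)$. For finite $K$, the inner loop that produces $z^t$ reads
\begin{equation}\label{eq:inner}
y_{k+1}-y_0=q(y_k-y_0)-\alpha(b_k+p^t).
\end{equation}
Unrolling it and using $a^t+p^t=-\kappa d^t$ shows that $a^t$ is an average of the inner gradients:
\begin{equation}\label{eq:avg}
a^t=\sum_{k=0}^{K-1}\theta_kb_k,\qquad \theta_k=\kappa\alpha q^{K-1-k},\qquad \sum_{k=0}^{K-1}\theta_k=1 .
\end{equation}

\subsection{Convergence of ADMM}\label{sec:admm}

We work under the following assumptions.
\begin{itemize}
\item[(A1)] $\zeta$ is coercive.
\item[(A2)] $g$ is finite and $\sigma$-weakly convex.
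\item[(A3)] $f$ is convex, and $\nabla f$ is Lipschitz with constant $L>0$.
\end{itemize}
They are equivalent to the assumptions of \cite{MKLA}, since they imply that $\zeta$ is bounded below and that $g$ is continuous and directionally differentiable.

Lemma~\ref{lem:inner} summarizes the inner loop by a single approximate subgradient of $\phi$. Lemma~\ref{lem:descent} is the main descent estimate. Lemma~\ref{lem:large} is a second descent estimate, which is needed only when $\rho$ is close to $\sigma$. The relative error in Lemma~\ref{lem:inner} is of the kind introduced by Solodov and Svaiter \cite{SS}, and summing proximal inequalities along an inner loop is familiar from gradient sliding \cite{Lan}.

\begin{lemma}[inner loop]\label{lem:inner}
Assume \textup{(A3)} and $\beta\ge L$, and let $\phi$ be as in Proposition~\ref{prop:env}. For $t\ge1$ we have $w^t\in\dom\phi$ and
\begin{equation}\label{eq:cert}
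\phi(w)\ge\phi(w^t)+\ip{a^t}{w-w^t}-\frac{\eta(1-m)}2\|d^t\|^2\qquad\text{for all }w .
\end{equation}
Moreover,
\begin{equation}\label{eq:graderr}
\|a^t-\nabla f(z^t)\|^2\le\beta\eta\|d^t\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $K=\infty$, then $\eta=0$ and $a^t=v^t=\nabla f(z^t)$, so the claims follow from \eqref{eq:env}. Let $K<\infty$. Put $c=z^t+v^t=x^t+v^{t-1}$, so that $y_{k+1}=qy_k-\alpha b_k+\alpha c$, and define $\xi_k=(y_k-\alpha c)/q$ for $0\le k\le K$. Then
\begin{equation}\label{eq:xi}
\xi_{k+1}=y_k-b_k/\beta,\qquad \xi_K=w^t,\qquad q(\xi_K-\xi_0)=d^t,\qquad q(c-\xi_K)=v^t .
\end{equation}
By \eqref{eq:env},
\[
\partial\phi(\xi_{k+1})\ni b_k=\beta(y_k-\xi_{k+1})=\beta q(\xi_k-\xi_{k+1})+q(c-\xi_{k+1}).
\]
Thus, with $H=\phi+\frac q2\|\cdot-c\|^2$, the point $\xi_{k+1}\in\dom\phi$ minimizes $H+\frac{\beta q}2\|\cdot-\xi_k\|^2$. This function is strongly convex with modulus $q+\beta q=\beta$, so for all $w$,
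\[
H(\xi_{k+1})+\frac{\beta q}2\|\xi_{k+1}-\xi_k\|^2\le H(w)+\frac{\beta q}2\|w-\xi_k\|^2-\frac\beta2\|w-\xi_{k+1}\|^2 .
\]
In particular $H(\xi_1)\ge\dots\ge H(\xi_K)$. We multiply by $\theta_k$ and sum over $k$. The right side telescopes because $q\theta_{k+1}=\theta_k$. On the left, the Cauchy--Schwarz inequality and $\sum_k\theta_k^{-1}=q^{1-K}/(\kappa\alpha)^2$ give
\[
\frac{\beta q}2\sum_k\theta_k\|\xi_{k+1}-\xi_k\|^2\ge\frac{\beta q}2\,\frac{\|\xi_K-\xi_0\|^2}{\sum_k\theta_k^{-1}}=\frac{\kappa\eta}{2\beta}\|d^t\|^2 .
\]
Hence
\[
H(\xi_K)+\frac{\kappa\eta}{2\beta}\|d^t\|^2\le H(w)+\frac q2\big(\eta\|w-\xi_0\|^2-\kappa\|w-\xi_K\|^2\big).
\]
Now expand all squares around $\xi_K$. The terms in $\|w-\xi_K\|^2$ cancel because $\kappa=1+\eta$, and by \eqref{eq:xi} what remains is
\[
\phi(w)\ge\phi(w^t)+\ip{v^t-\eta d^t}{w-w^t}-\frac\eta2\Big(\frac1q-\frac\kappa\beta\Big)\|d^t\|^2 .
\]
This is \eqref{eq:cert}, since $1/q-\kappa/\beta=(1+\beta-\kappa)/\beta=1-m$.

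For \eqref{eq:graderr}, insert \eqref{eq:cert} into \eqref{eq:env}, minimize over $w$, and use $\phi(w^t)\ge f(z^t)-\|v^t\|^2/(2\beta)$. For every $z$ this gives
\[
f(z)-f(z^t)-\ip{a^t}{z-z^t}\ge-\frac{\|a^t-v^t\|^2}{2\beta}-\frac{\eta(1-m)}2\|d^t\|^2=-\frac\eta2\|d^t\|^2 .
\]
At $z=z^t+(a^t-\nabla f(z^t))/\beta$, the left side is at most $-\|a^t-\nabla f(z^t)\|^2/(2\beta)$, because $\nabla f$ is $\beta$-Lipschitz.
\end{proof}

The multiplier update increases $\mathcal L$ by $\|r^t\|^2$, and bounding this increase is what ties $\rho$ to $L$ in the usual analysis. In place of $\mathcal L$ we use
\begin{equation}\label{eq:V}
V(u,z,v)=g(u)+\phi\Big(u-\frac v\beta\Big)+\frac1{2\beta}\|v\|^2+\frac\kappa{2\beta}\|z-u\|^2,
\end{equation}
evaluated along the running average
\begin{equation}\label{eq:u}
u^{t+1}=qu^t+\alpha x^{t+1}.
\end{equation}
By \eqref{eq:env}, the infimum of $V$ over $(u,v)$ is a Moreau envelope of $\zeta$, which is the potential that Davis and Drusvyatskiy \cite{DD} use for subgradient methods. An exponential average also serves as the proximal center in the smoothed ADMM of Zhang and Luo \cite{ZL}. Here it occurs only in the proof.

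\begin{lemma}[sufficient decrease]\label{lem:descent}
Assume \textup{(A2)} and $\mu\triangleq1/\Theta-\sigma>0$. Let $\phi$ be any proper convex function with $w^{t+1}\in\dom\phi$ such that, for some $e\ge0$,
\begin{equation}\label{eq:weakcert}
\phi(w)\ge\phi(w^{t+1})+\ip{a^{t+1}}{w-w^{t+1}}-\frac\eta{2q}\|d^{t+1}\|^2-e\qquad\text{for all }w .
\end{equation}
If $V(u^t,z^t,v^t)$ is finite, then
\[
V(u^{t+1},z^{t+1},v^{t+1})\le V(u^t,z^t,v^t)-\frac{\alpha\mu}8\big(\|x^{t+1}-u^t\|^2+\|x^{t+1}-z^t\|^2\big)+\alpha e .
\]
\end{lemma}

\begin{proof}
We drop the superscript $t+1$ from $x,v,d,r,p,a$, and put $h=u^{t+1}-u^t=\alpha(x-u^t)$. We estimate the four terms of $V$ in turn.

The function $G=g+\frac\sigma2\|\cdot\|^2$ is convex and $p+\sigma x\in\partial G(x)$. Therefore
\[
G(u^{t+1})-G(u^t)\le\alpha\big(G(x)-G(u^t)\big)\le\ip{p+\sigma x}{h}.
\]
Since $x-u^t=(1+\beta)h$, this means
\begin{equation}\label{eq:t1}
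g(u^{t+1})-g(u^t)\le\ip ph+\sigma\big(\beta+\tfrac12\big)\|h\|^2 .
\end{equation}

The weight $q$ in \eqref{eq:u} is chosen so that the argument of $\phi$ is averaged in the same way. Indeed, $q/\beta=\alpha$ and $z^{t+1}-v^t=x-v$ give
\[
q\Big(u^t-\frac{v^t}\beta\Big)+\alpha w^{t+1}=qu^t+\alpha\Big(x-v-\frac v\beta\Big)=u^{t+1}-\frac v\beta .
\]
Convexity of $\phi$, followed by \eqref{eq:weakcert} at $w=u^t-v^t/\beta$, now yields
\begin{equation}\label{eq:t2}
\phi\Big(u^{t+1}-\frac v\beta\Big)-\phi\Big(u^t-\frac{v^t}\beta\Big)\le\Big\langle a,h-\frac r\beta\Big\rangle+\frac\eta{2\beta}\|d\|^2+\alpha e .
\end{equation}

The third term of $V$ changes by $(2\ip vr-\|r\|^2)/(2\beta)$. Add this to \eqref{eq:t1} and \eqref{eq:t2}, and use $p+a=-\kappa d$ and $v-a=\eta d$. The first three terms of $V$ then change by at most
\begin{equation}\label{eq:t3}
\sigma\big(\beta+\tfrac12\big)\|h\|^2-\kappa\ip dh+\frac1{2\beta}\big(2\eta\ip dr+\eta\|d\|^2-\|r\|^2\big)+\alpha e .
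\end{equation}

For the last term, $z^{t+1}-u^{t+1}=\beta h-r$, and this vector exceeds $z^t-u^t$ by $d-h$. So the last term changes by
\begin{equation}\label{eq:t4}
\kappa\ip{h}{d-h}-\frac\kappa{2\beta}\big(2\ip r{d-h}+\|d-h\|^2\big).
\end{equation}
Using $\kappa-\eta=1$, the sum of \eqref{eq:t3} and \eqref{eq:t4} equals
\begin{align*}
&\Big(\sigma\big(\beta+\tfrac12\big)-\kappa\Big)\|h\|^2-\frac1{2\beta}\big(\|r+d\|^2-2\kappa\ip{r+d}h+\kappa\|h\|^2\big)+\alpha e\\
&\qquad=-\Big(\kappa\big(1-\tfrac m2\big)-\sigma\big(\beta+\tfrac12\big)\Big)\|h\|^2-\frac1{2\beta}\|Y\|^2+\alpha e,
\end{align*}
where $Y=r+d-\kappa h=x-z^t-\kappa\alpha(x-u^t)$.

Finally, $\kappa(1-\frac m2)\Theta=\beta-\frac\eta2+\frac\kappa2=\beta+\frac12$, so the coefficient of $-\|h\|^2$ is $\mu(\beta+\frac12)$. As $\alpha^2(\beta+\frac12)\ge\alpha/2$ and $1/\beta\ge\alpha$, the change of $V$ is at most
\[
-\frac\alpha2\big(\mu\|x-u^t\|^2+\|Y\|^2\big)+\alpha e .
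\]
The claim follows from $\|x-z^t\|^2\le2\|Y\|^2+2\|x-u^t\|^2$ and $\mu\le2$.
\end{proof}

\begin{lemma}[decrease for small $\beta$]\label{lem:large}
Assume \textup{(A2)}, \textup{(A3)}, $\beta\ge L$ and $\beta^3+4\beta\eta<1$. There are $\gamma>0$ and real numbers $E_t\ge\zeta(x^t)$, $t\ge1$, such that $E_t\le E_{t-1}-\gamma(\|d^t\|^2+\|r^t\|^2)$ for $t\ge2$.
\end{lemma}

\begin{proof}
We have $\eta\le\beta<1$. Put $\bar\eta=\eta(1-m)$ and
\[
\Lambda_t=\Big[g(x^t)+\ip{v^t}{r^t}+\tfrac12\|r^t\|^2\Big]+\Big[\phi(w^t)+\tfrac1{2\beta}\|v^t\|^2\Big],\qquad E_t=\Lambda_t+\frac{\beta(\eta+\bar\eta)}2\|d^t\|^2 .
\]
By \eqref{eq:env}, $\Lambda_t=g(x^t)+\phi(w^t)+\frac\beta2\|x^t-w^t\|^2+\frac{1-\beta}2\|r^t\|^2\ge\zeta(x^t)$.

Fix $t\ge2$ and drop the superscript $t$. Comparing $x$ with $x^{t-1}$ in the $x$-update shows that the first bracket of $\Lambda_{t-1}$ is at least $g(x)+\ip{v-r}{r+d}+\frac12\|r+d\|^2$. So the first bracket changes by at most $-\ip vd+\|r\|^2-\frac12\|d\|^2$. By \eqref{eq:cert} at $w^{t-1}$, the second changes by at most
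\[
\ip{v-\eta d}{d-r/\beta}+\tfrac{\bar\eta}2\|d\|^2+\tfrac1{2\beta}\big(2\ip vr-\|r\|^2\big).
\]
Together,
\begin{equation}\label{eq:Lam}
\Lambda_t-\Lambda_{t-1}\le-\frac{1+\eta+\eta m}2\|d\|^2+m\ip dr+\Big(1-\frac1{2\beta}\Big)\|r\|^2 .
\end{equation}
Next, add \eqref{eq:cert} for index $t$ at $w^{t-1}$ to \eqref{eq:cert} for index $t-1$ at $w^t$. This gives
\begin{align*}
0&\le\ip{r-\eta(d-d^{t-1})}{d-r/\beta}+\frac{\bar\eta}2\big(\|d\|^2+\|d^{t-1}\|^2\big)\\
&\le\ip dr-\frac{1-m/2}\beta\|r\|^2+\bar\eta\|d\|^2-\frac{\eta+\bar\eta}2\big(\|d\|^2-\|d^{t-1}\|^2\big),
\end{align*}
where we used $m\ip{d-d^{t-1}}r\le\frac\eta2\|d-d^{t-1}\|^2+\frac m{2\beta}\|r\|^2$. Adding $\beta$ times this inequality to \eqref{eq:Lam}, we obtain
\[
E_t-E_{t-1}\le-\frac A2\|d\|^2+(m+\beta)\ip dr-\frac{1-\eta}{2\beta}\|r\|^2,\qquad A=1+\eta+\eta m-2\beta\eta+2\eta^2 .
\]
This quadratic form is negative definite, because $\eta<1$ and
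\[
(1-\eta)A-\beta(m+\beta)^2=1-\beta^3-4\beta\eta+\eta^2(1-m+2\beta-2\eta)>0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)}. Let $K\in\{1,2,\dots,\infty\}$, $\rho>\sigma$ and $0<\alpha\le1/(\rho+L)$. Suppose that
\[
\textup{(C1)}\quad\rho>\sigma\Big(s+\frac1{2-m}\Big)\qquad\text{or}\qquad\textup{(C2)}\quad\beta^3+4\beta\eta<1 .
\]
Then, from every starting point, the iterates of Algorithm~\ref{alg} are bounded and
\begin{equation}\label{eq:sum}
\sum_{t\ge1}\Big(\dist(0,\partial\zeta(x^t))^2+\|x^t-z^t\|^2+\|z^t-z^{t-1}\|^2\Big)<\infty .
\end{equation}
In particular, $\min_{1\le t\le T}\dist(0,\partial\zeta(x^t))=o(T^{-1/2})$. Every cluster point of $(x^t,z^t,v^t)$ has the form $(x^*,x^*,\nabla f(x^*)/\rho)$, where $x^*$ is d-stationary.
\end{theorem}

\begin{proof}
We first show that $(x^t)$ is bounded and that $(d^t)$ and $(r^t)$ are square summable. Under (C2) this follows from Lemma~\ref{lem:large} and (A1).

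Under (C1), take $\phi$ from Proposition~\ref{prop:env} and $u^1=z^1$, and write $V_t=V(u^t,z^t,v^t)$. By Lemma~\ref{lem:inner}, $V_1$ is finite and \eqref{eq:weakcert} holds with $e=0$. By \eqref{eq:env}, $V_t\ge\zeta(u^t)$. Lemma~\ref{lem:descent} and (A1) therefore show that $(u^t)$ is bounded and that $x^{t+1}-u^t$ and $x^{t+1}-z^t$ are square summable. Hence $(x^t)$ is bounded, and $z^t-u^t$ and $u^{t+1}-u^t$ are square summable. So are
\[
d^{t+1}=(z^{t+1}-u^{t+1})+(u^{t+1}-u^t)+(u^t-z^t)\quad\text{and}\quad r^{t+1}=(x^{t+1}-z^t)-d^{t+1}.
\]

In both cases, $p^t+\nabla f(x^t)\in\partial\zeta(x^t)$. By $p^t=-a^t-\kappa d^t$ and \eqref{eq:graderr},
\[
\|p^t+\nabla f(x^t)\|\le\big(\kappa+\sqrt{\beta\eta}\big)\|d^t\|+L\|r^t\| .
\]
This proves \eqref{eq:sum}, and the rate follows by summing over $T/2\le t\le T$. Since $z^t-x^t\to0$ and $v^t-\nabla f(x^t)=-(p^t+\nabla f(x^t))-d^t\to0$, all iterates are bounded and the cluster points have the stated form. The graph of $\partial\zeta$ is closed, so $0\in\partial\zeta(x^*)$.
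\end{proof}

For the standard step $\alpha=1/(\rho+L)$ we have $q=L/(L+\rho)$ and $\beta=L/\rho$. Then $s=s(\rho)$ is strictly decreasing in $\rho$, and \eqref{eq:rhoK} reads $\rho=\sigma s(\rho)$. It therefore has exactly one positive solution $\rho_K$.

\begin{corollary}\label{cor:main}
Assume \textup{(A1)--(A3)} and let $\alpha=1/(\rho+L)$. The conclusions of Theorem~\ref{thm:main} hold in each of the following cases:
\begin{itemize}
\item[(a)] $\rho\ge\rho_K+\sigma$;
\item[(b)] $\rho\ge\sigma+\min\{K\sigma,\sqrt{\sigma L}\}$;
\item[(c)] $2\le K\le\infty$ and $\rho>\max\{\sigma,\sqrt2L\}$.
\end{itemize}
Furthermore,
\begin{equation}\label{eq:size}
\Big(\frac1{K\sigma}+\frac1{\sqrt{\sigma L}}\Big)^{-1}\le\rho_K\le\min\{K\sigma,\sqrt{\sigma L}\}.
\end{equation}
\end{corollary}

\begin{proof}
In case (a), $\sigma\Theta\le\sigma s(\rho)+\sigma<\rho_K+\sigma\le\rho$, which is (C1). The upper bound in \eqref{eq:size} follows from $s(\rho)\le\min\{K,L/\rho\}$, and it reduces (b) to (a). Bernoulli's inequality $q^{-K}\ge1+K\rho/L$ gives $1/s(\rho)\le1/K+\rho/L$. Hence $\sigma/\rho_K\le1/K+\sqrt{\sigma/L}$, which is the lower bound. In case (c), $\beta<1/\sqrt2$ and
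\[
\eta\le\frac{q^2}{1-q^2}=\frac{\beta^2}{1+2\beta}<\frac{\sqrt2-1}2 .
\]
So $\beta^3+4\beta\eta<2-\frac34\sqrt2<1$, which is (C2).
\end{proof}

\begin{remark}
Case (c) with $K=\infty$ is \cite[Theorem~3]{MKLA}. For $K=\infty$ and the standard step, (C2) is the condition $\rho>L$ of \cite{TP}. Case (c) is false for $K=1$; see Remark~\ref{rem:sharp}.
\end{remark}

\begin{remark}
The logistic regression experiment of \cite{MKLA} uses $\rho=1$ and a logarithmic penalty with $\sigma=2\lambda/(3\sqrt3\,\epsilon)$. For the reported values $\lambda=0.0063$ and $\epsilon=0.01$ we have $\sigma<1/4$. Case (b) then covers $K\le3$ for every data matrix.
\end{remark}

\subsection{Convergence without smoothness}\label{sec:nonsmooth}

The condition $\rho>(K+1)\sigma$ does not involve $L$, which suggests that (A3) can be dropped. Let $f$ be any finite convex function and let $K<\infty$. In Algorithm~\ref{alg}, take any $b_k\in\partial f(y_k)$, and use the step size $\alpha_t$ in outer iteration $t$, where
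\begin{equation}\label{eq:steps}
\frac1{2\rho}\ge\alpha_0\ge\alpha_1\ge\dots>0,\qquad\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2<\infty .
\end{equation}
The vectors \eqref{eq:not} and \eqref{eq:u} with superscript $t+1$ are now defined with the parameters of $\alpha_t$, and we set $u^0=z^0$. The identities \eqref{eq:inner} and \eqref{eq:avg} remain valid. We first bound the multipliers.

\begin{lemma}\label{lem:bound}
Assume \textup{(A2)}, $\sigma<1/2$ and \eqref{eq:steps}. For each $R>0$ there is a constant $C$, depending only on $f,g,\sigma,K,R,z^0,v^0$, with the following property. If $\|z^j\|\le R$ for $0\le j\le t$, then $x^{t+1}$, $z^{t+1}$, $v^{t+1}$, $p^{t+1}$ and $u^{t+1}$ have norm at most $C$, and the inner loop of iteration $t$ satisfies $\|b_k\|\le C$ and $\|y_k-z^t\|\le C\alpha_t$.
\end{lemma}

\begin{proof}
The vectors $x^1$ and $p^1$ are determined by $z^0$ and $v^0$. For $1\le j\le t$, put $\hat z=2z^j-z^{j-1}$ and $\Delta=x^{j+1}-\hat z$. Then $p^j=p^{j+1}+\Delta$ by \eqref{eq:not}. Choose a unit vector $\nu$ with $\ip{p^{j+1}}\nu=\|p^{j+1}\|$, and let $M$ bound $\partial g$ on the ball of radius $3R+1$. Inequality \eqref{eq:hypo} at $x^{j+1}$ and $\hat z+\nu$ gives
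\[
\ip{p^{j+1}}\Delta\ge\|p^{j+1}\|-M(\|\Delta\|+1)-\sigma(\|\Delta\|+1)^2\ge\|p^{j+1}\|-\tfrac12\|\Delta\|^2-M',
\]
where $M'$ depends only on $M$ and $\sigma$, because $\sigma<1/2$. Thus $\|p^j\|^2\ge\|p^{j+1}\|^2+2(\|p^{j+1}\|-M')$, and so $\|p^{j+1}\|\le\max\{\|p^j\|,M'\}$. This bounds $p^{j+1}$, then $x^{j+1}=\hat z+p^j-p^{j+1}$, and then the averages $u^{j+1}$. The bounds for the inner loop follow from \eqref{eq:inner} by induction on $k\le K$, since $\partial f$ is bounded on bounded sets. They bound $z^{t+1}$ and $v^{t+1}=-p^{t+1}-d^{t+1}$.
\end{proof}

\begin{theorem}\label{thm:nonsmooth}
Let $f:\R^n\to\R$ be convex, and assume \textup{(A1)}, \textup{(A2)}, $\rho>(K+1)\sigma$ and \eqref{eq:steps}.
\begin{itemize}
\item[(a)] For each starting point there is $\delta>0$ such that $(z^t)$ is bounded whenever $\sum_t\alpha_t^2\le\delta$.
\item[(b)] If $(z^t)$ is bounded, then $(x^t)$ and $(v^t)$ are bounded, $x^t-z^t\to0$, and every cluster point of $(x^t)$ is d-stationary.
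\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $\|z^j\|\le R$ for $j\le t$. Below, $C$ denotes constants with the dependence stated in Lemma~\ref{lem:bound}. That lemma and $1/\beta\le2\alpha_t$ give $\|w^{t+1}-y_k\|\le C\alpha_t$. Since $f$ is locally Lipschitz, for all $w$,
\[
f(w)\ge f(y_k)+\ip{b_k}{w-y_k}\ge f(w^{t+1})+\ip{b_k}{w-w^{t+1}}-C\alpha_t .
\]
Averaging by \eqref{eq:avg} gives \eqref{eq:weakcert} with $\phi=f$ and $e=C\alpha_t$. For this $\phi$, the function \eqref{eq:V} is
\[
V^\alpha(u,z,v)=g(u)+f\Big(u-\frac\alpha qv\Big)+\frac\alpha{2q}\|v\|^2+\frac{\|z-u\|^2}{2(q+\dots+q^K)},\qquad q=1-\alpha .
\]
It is Lipschitz in $\alpha\in[0,\frac12]$, uniformly on bounded sets. Write $V_t=V^{\alpha_t}(u^t,z^t,v^t)$ and $\mu_0=\frac1{K+1}-\sigma>0$. Since $\Theta\le K+1$, Lemma~\ref{lem:descent} yields
\begin{equation}\label{eq:almost}
V_{t+1}\le V_t-\frac{\mu_0\alpha_t}8\big(\|x^{t+1}-u^t\|^2+\|x^{t+1}-z^t\|^2\big)+C(\alpha_t^2+\alpha_t-\alpha_{t+1}).
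\end{equation}

(a) Let $U(u,z)=V^0(u,z,v)=\zeta(u)+\frac1{2K}\|z-u\|^2$. By (A1), we can choose $R$ such that $U(u,z)\le\zeta(z^0)+1$ implies $\|z\|\le R$. In particular $\|z^0\|\le R$. If $\|z^j\|\le R$ for $j\le t$, then $|V_j-U(u^j,z^j)|\le C\alpha_0$ for $j\le t+1$, and summing \eqref{eq:almost} gives
\[
U(u^{t+1},z^{t+1})\le\zeta(z^0)+C(\delta+3\sqrt\delta).
\]
Choose $\delta$ so that the last term is at most $1$. Then $\|z^{t+1}\|\le R$, and (a) follows by induction.

(b) Lemma~\ref{lem:bound} bounds all the sequences, so \eqref{eq:almost} gives
\[
\sum_t\alpha_t\big(\|x^{t+1}-u^t\|^2+\|x^{t+1}-z^t\|^2\big)<\infty .
\]
We use the following fact (compare \cite{AIS}): if $e_t\ge0$, $\sum\alpha_te_t<\infty$ and $e_{t+1}\le e_t+C\alpha_t$, then $e_t\to0$. Indeed, $e_{t+1}^2-e_t^2\le2C\alpha_te_t+C^2\alpha_t^2$, so $e_t$ converges, and the limit is zero because $\sum\alpha_t=\infty$.

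The fact applies to $e_t=\|z^t-u^t\|^2$, since $z^t$ and $u^t$ move by $O(\alpha_t)$. It also applies to $e_t=\|r^{t+1}\|^2$. To check the increment condition, note that
\[
p^{t+2}-p^{t+1}=-r^{t+2}+O(\alpha_t),\qquad x^{t+2}-x^{t+1}=r^{t+2}-r^{t+1}+O(\alpha_t).
\]
By \eqref{eq:hypo}, $\ip{r^{t+2}}{r^{t+2}-r^{t+1}}\le\sigma\|r^{t+2}-r^{t+1}\|^2+C\alpha_t$. As $\sigma<\frac12$, this implies $\|r^{t+2}\|^2\le\|r^{t+1}\|^2+2C\alpha_t$. Consequently $z^t-u^t$, $x^t-z^t$ and $x^{t+1}-u^t$ all tend to zero.

Let $x^{t_j}\to x^*$ and suppose that $0\notin\partial\zeta(x^*)$. Separate $0$ from this compact convex set. Since $\partial f$ and $\partial g$ are locally bounded and have closed graphs, there are a unit vector $\nu$, a number $\gamma>0$ and a neighborhood $\mathcal N$ of $x^*$ such that
\[
\ip\nu{b+p}\ge\gamma\qquad\text{whenever }b\in\partial f(y),\ p\in\partial g(x),\ x,y\in\mathcal N .
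\]
Choose $t_j'$ with $1\le\sum_{t=t_j}^{t_j'-1}\alpha_t\le2$. Because $u^{t+1}-u^t=\alpha_t(x^{t+1}-u^t)=o(\alpha_t)$, the points $u^t$ with $t_j\le t\le t_j'$ tend to $x^*$ uniformly as $j\to\infty$. So do $z^t$, $x^{t+1}$ and the inner iterates. For large $j$ and such $t$, \eqref{eq:avg} therefore gives
\[
\ip\nu{z^t-z^{t+1}}=\frac1\kappa\sum_k\theta_k\ip\nu{b_k+p^{t+1}}\ge\alpha_t\gamma .
\]
Summing, we get $\ip\nu{z^{t_j}-z^{t_j'}}\ge\gamma$. This is impossible, since both points tend to $x^*$.
\end{proof}

\begin{remark}
A restriction on the steps as in (a) is natural when $\partial f$ may grow arbitrarily fast. Li et al.\ \cite{LZZS} use a comparable sublevel-set argument for the subgradient method.
\end{remark}

\subsection{Convergence of linearized ADMM}\label{sec:ladmm}

For LADMM, \cite[Theorem~4]{MKLA} requires $\rho>\max\{\sigma,1+L,L(1+2L)\}$. Changing one weight in their Lyapunov function gives the exact threshold.

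\begin{proposition}\label{prop:ladmm}
Under \textup{(A1)--(A3)}, the conclusions of Theorem~\ref{thm:main} hold for LADMM if $\rho>\max\{\sigma,2L\}$. If $\sigma<\rho<2L$, there is a problem satisfying \textup{(A1)--(A3)} on which LADMM alternates between two nonstationary points.
\end{proposition}

\begin{proof}
By \eqref{eq:ladmm}, $v^{t+1}=\nabla f(z^t)$, so $\|r^{t+1}\|\le L\|d^t\|$ for $t\ge1$. The $x$-update does not increase $\mathcal L$. The $z$-update is a unit gradient step on a function with a $(1+L)$-Lipschitz gradient, so it changes $\mathcal L$ by at most $\frac{L-1}2\|d^{t+1}\|^2$. The $v$-update adds $\|r^{t+1}\|^2$. Hence $E_t=\mathcal L(x^t,z^t;v^t)+L^2\|d^t\|^2$ satisfies
\[
E_{t+1}-E_t\le-\tfrac12(1-2L)(1+L)\|d^{t+1}\|^2 .
\]
Also, if $L<\frac12$,
\[
E_t\ge\zeta(x^t)+\tfrac{1-L}2\|r^t\|^2-L\|d^t\|\|r^t\|+L^2\|d^t\|^2\ge\zeta(x^t).
\]
So $(x^t)$ is bounded, and $(d^t)$ and $(r^t)$ are square summable. Since $\|p^t+\nabla f(x^t)\|\le\|d^t\|+L\|r^t+d^t\|$, the proof ends as for Theorem~\ref{thm:main}.

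If $L>\frac12$, choose $\frac12<c<\min\{L,2\}$, and let $f(z)=\frac c2z^2$ and $g(x)=\frac{2-c}{2(2c-1)}x^2$ on $\R$. Then $z^t=(-1)^t$, $v^t=-cz^t$, $x^t=(1-2c)z^t$ is an orbit, whereas the only stationary point is $0$.
\end{proof}

\section{Examples}\label{sec:examples}

We now test the penalty condition of Theorem~\ref{thm:main} on two problems whose orbits can be computed exactly. In the first, the iterates rotate slowly between a flat and a steep direction of $f$. In the second, they change sign at every step.

\begin{theorem}\label{thm:lower}
Let $\sigma,L>0$, $K\in\{1,2,\dots,\infty\}$, $\rho>\sigma$ and $\alpha=1/(\rho+L)$. Suppose that
\[
\textup{(i)}\quad\rho<\rho_K\qquad\text{or}\qquad\textup{(ii)}\quad\rho\le\tfrac12(1+3q^K)\,\sigma .
\]
Then there is a problem with $n\le2$ satisfying \textup{(A1)--(A3)} on which Algorithm~\ref{alg} has a periodic orbit such that no $x^t$ is d-stationary.
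\end{theorem}

\begin{proof}
With $\rho=1$ we have $\beta=L$ and $\sigma<1$. Let $f(z)=\frac L2z_2^2$ on $\R^2$, where subscripts now denote coordinates. In the second coordinate the inner loop reaches the exact minimizer in one step. By \eqref{eq:not} and \eqref{eq:avg}, the algorithm is therefore equivalent to $p^t\in\partial g(x^t)$ together with
\begin{equation}\label{eq:lin}
\kappa d^t_1=-p^t_1,\qquad Lz^t_2+d^t_2=-p^t_2,\qquad v^t=-p^t-d^t,\qquad x^t=z^t+v^t-v^{t-1}.
\end{equation}
We look for a solution $(x^t,z^t,p^t)=\re\big(e^{i\omega t}(X,Z,P)\big)$ with $X,Z,P\in\mathbb C^2$. Put $D=1-e^{-i\omega}$. Then \eqref{eq:lin} holds if $Z_1=-P_1/(\kappa D)$, $Z_2=-P_2/(L+D)$ and $X=(1-D^2)Z-DP$. Eliminating $Z$ leaves
\begin{equation}\label{eq:transfer}
P_j=-h_jX_j,\qquad h_1=\frac{\kappa D}{1+\eta D^2},\qquad h_2=\frac{L+D}{1+LD}.
\end{equation}

\emph{Case} (i). Here $\sigma s>1$, that is, $\sigma L>\kappa$. In particular $L>1>\sigma$. Put $\tau_j=\sigma-h_j$. As $\omega\downarrow0$,
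\[
\tau_1=\sigma-i\kappa\omega+O(\omega^2),\qquad\tau_2=\sigma-L+i(L^2-1)\omega+O(\omega^2),
\]
and so
\[
J\triangleq\re\tau_1\im\tau_2-\re\tau_2\im\tau_1=\big(L(\sigma L-\kappa)+\sigma\eta\big)\omega+O(\omega^2).
\]
Fix $\omega=2\pi/N$ with the integer $N$ so large that $\im\tau_1<0<\im\tau_2$ and $J>0$. The positive numbers $c_1=\im\tau_2/J$ and $c_2=-\im\tau_1/J$ satisfy $c_1\tau_1+c_2\tau_2=1$. Hence $\ell_j=\sqrt{c_j}\,|\tau_j|>0$ satisfy $\ell_1^2/\tau_1+\ell_2^2/\tau_2=1$. For a phase $\vartheta$, set
\[
g_0(x)=\tfrac12\ip\ell x^2-\tfrac\sigma2\|x\|^2,\qquad X_j=e^{i\vartheta}\ell_j/\tau_j .
\]
Then $\ell^\top X=e^{i\vartheta}$, so the $j$th entry of $(\ell\ell^\top-\sigma I)X$ is $(\tau_j-\sigma)X_j=-h_jX_j$. By \eqref{eq:transfer} we obtain an $N$-periodic solution of \eqref{eq:lin} with $p^t=\nabla g_0(x^t)$.

The Hessian of the quadratic form $f+g_0$ has the off-diagonal entry $\ell_1\ell_2\ne0$, so its stationary points lie on a line through the origin. Since $J\ne0$, the ratio $X_1/X_2$ is not real. As $\vartheta$ varies, each $x^t$ thus runs through a nondegenerate ellipse, which meets that line twice. We choose $\vartheta$ so that none of the $N$ points $x^t$ lies on the line.

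Finally, let $B$ be a closed ball containing all $x^t$ in its interior, and put $g=g_0+\sigma\dist(\cdot,B)^2$. This function is $\sigma$-weakly convex and coercive, and it equals $g_0$ on $B$. As $f\ge0$, the pair $(f,g)$ has the required properties.

\emph{Case} (ii). Keep only the first coordinate, so that $f=0$, and take $\omega=\pi$ and $X_1=1$. Then $D=2$ and $h_1=2/(1+3q^K)\le\sigma$. The function $g_0(x)=-\frac{h_1}2x^2$ is $\sigma$-weakly convex, and \eqref{eq:transfer} gives an orbit with $x^t=(-1)^t$, where $g_0'\ne0$. We make $g_0$ coercive as in case (i).
\end{proof}

\begin{remark}\label{rem:sharp}
By \eqref{eq:size}, $\rho_K\to K\sigma$ as $L\to\infty$. A penalty that works for all $L$ must therefore be at least $K\sigma$, while $(K+1)\sigma$ suffices. For $K=1$, case (ii) shows that the constant $2$ is optimal. With $K=1$, $\rho=\frac32L$ and $\sigma=\rho/1.1$, case (ii) also shows that Corollary~\ref{cor:main}(c) needs $K\ge2$. Lastly, if $(K+1)\sigma<\rho<\sqrt{\sigma L}$, then exact ADMM can cycle, although ADMM with $K$ inner steps and the same penalty converges on every problem in the class.
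\end{remark}

\section{Conclusion}\label{sec:concl}

For a smooth convex function plus a weakly convex one, ADMM does not need accurate solutions of its smooth subproblem. With $K$ warm-started gradient steps, all cluster points are d-stationary for $\rho\ge\rho_K+\sigma$, and cycles occur for $\sigma<\rho<\rho_K$. The threshold grows like $K\sigma$ until it levels off near $\sqrt{\sigma L}$. For fixed $K$ it is bounded independently of $L$, and this lets the analysis extend to nonsmooth convex terms.

Several questions remain. The two bounds are up to $\sigma$ apart, and we do not know the exact threshold inside this interval. The inner step size still depends on $L$, and we make no claim that a smaller penalty lowers the total work. As in \cite{MKLA}, the $x$-subproblem is solved exactly, and convergence of the whole sequence to a single point is not asserted.

\begin{thebibliography}{99}

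\bibitem{AIS} Ya.~I. Alber, A.~N. Iusem and M.~V. Solodov. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. \emph{Math. Program.} 81, 1998.

\bibitem{BZZ} J.~Bai, M.~Zhang and H.~Zhang. An inexact ADMM for separable nonconvex and nonsmooth optimization. Optimization Online, 2024.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. The Baillon--Haddad theorem revisited. \emph{J. Convex Anal.} 17, 2010.

\bibitem{BS} \.I.~Bayram and I.~W. Selesnick. The Douglas--Rachford algorithm for weakly convex penalties. arXiv:1511.03920, 2015.

\bibitem{BrS} K.~Bredies and H.~Sun. Preconditioned Douglas--Rachford splitting methods for convex-concave saddle-point problems. \emph{SIAM J. Numer. Anal.} 53, 2015.

\bibitem{DD} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.} 29, 2019.

\bibitem{EB} J.~Eckstein and D.~P. Bertsekas. On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators. \emph{Math. Program.} 55, 1992.

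\bibitem{HLR} M.~Hong, Z.-Q. Luo and M.~Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. \emph{SIAM J. Optim.} 26, 2016.

\bibitem{Lan} G.~Lan. Gradient sliding for composite optimization. \emph{Math. Program.} 159, 2016.

\bibitem{LP} G.~Li and T.~K. Pong. Global convergence of splitting methods for nonconvex composite optimization. \emph{SIAM J. Optim.} 25, 2015.

\bibitem{LZZS} X.~Li, L.~Zhao, D.~Zhu and A.~M.-C. So. Revisiting subgradient method: complexity and convergence beyond Lipschitz continuity. arXiv:2305.14161, 2023.

\bibitem{LYCM} H.~Lin, J.~Yang, S.~Chen and S.~Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.

\bibitem{LXY} Y.~Liu, Y.~Xu and W.~Yin. Acceleration of primal-dual methods by preconditioning and simple subproblem procedures. arXiv:1811.08937, 2018.

\bibitem{MKLA} S.~Mei, C.~Ke, Y.~Lou and M.~Ahn. ADMM and linearized ADMM for weakly convex minimization. arXiv:2609.12167, 2026.

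\bibitem{MSMC} T.~M\"ollenhoff, E.~Strekalovskiy, M.~Moeller and D.~Cremers. The primal-dual hybrid gradient method for semiconvex splittings. \emph{SIAM J. Imaging Sci.} 8, 2015.

\bibitem{SS} M.~V. Solodov and B.~F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.} 7, 1999.

\bibitem{TP} A.~Themelis and P.~Patrinos. Douglas--Rachford splitting and ADMM for nonconvex optimization: tight convergence results. \emph{SIAM J. Optim.} 30, 2020.

\bibitem{WYZ} Y.~Wang, W.~Yin and J.~Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. \emph{J. Sci. Comput.} 78, 2019.

\bibitem{ZL} J.~Zhang and Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. \emph{SIAM J. Optim.} 30, 2020.

\end{thebibliography}

\end{document}
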